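# Steiner trees without the Hanan grid: near-linear time for few terminals among rectilinear obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an optimum rectilinear Steiner tree for $k$ terminals among rectilinear obstacles in the plane can be computed in $O(3^k n\log n+2^k n\log^2 n)$ time, where $n$ counts obstacle corners and terminals. Dynamic programming on the Hanan grid takes time at least quadratic in $n$ in the worst case. We replace this grid by a $(\min,+)$ circuit of size $O(n\log n)$. For several layers with regional costs, described by a common subdivision with $n$ corners, we compute the optimum cost in $O(n^{1+\varepsilon})$ time when $\varepsilon>0$ and the numbers of terminals, layers and distinct wire costs are fixed. In contrast, for polygons with holes and binary coordinates, the problem is W[1]-hard in $k$ for the Euclidean norm and for every rational polygonal norm whose unit ball is not a parallelogram.

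## 1 Introduction

In the obstacle-avoiding rectilinear Steiner tree problem, we are given a polygon $F$ with holes and axis-parallel edges, and a set of terminals in $F$. The task is to connect the terminals by horizontal and vertical segments in $F$ of minimum total length. The problem is NP-hard even without holes [14]. It models the routing of a net on a chip, where there are typically few pins and many blockages.

Let $k$ be the number of terminals and $n$ the total number of corners and terminals. The axis-parallel lines through these $n$ points form the *Hanan grid*, which contains an optimum tree [13, 16, 25]. In a graph with $N$ vertices and $M$ edges, the dynamic program of Dreyfus and Wagner [10], as improved by Erickson, Monma and Veinott [11], takes $O(3^kN+2^k(N\log N+M))$ time. On the Hanan grid this is $O(3^kn^2+2^kn^2\log n)$.

Hougardy, Silvanus and Vygen [17] made this dynamic program practical by future costs and pruning, with particular success on VLSI grid graphs with holes. Their worst-case bound is the same. Algorithms with a smaller base than 3 [5, 12] also work on the whole graph. The exact geometric solver of Huang and Young [18] generates candidate subtrees and then concatenates them.

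Near-linear run times are known for two terminals, where Clarkson, Kapoor and Vaidya [8] obtained $O(n\log^2n)$. They are also known for heuristics [21] and approximation schemes [22]. We know of no earlier exact algorithm that is subquadratic for every fixed $k$.

We give an exact algorithm with run time
$$O(3^kn\log n+2^kn\log^2n)$$
(Theorem 8). It also allows a terminal to be a group of points, any one of which may be connected.

We then consider several layers with vias and with wire costs that depend on layer, direction and region. Here $n$ is the size of one subdivision describing all layers. If the numbers of terminals, layers and distinct wire costs are fixed, the optimum cost can be computed in $O(n^{1+\varepsilon})$ time for every fixed $\varepsilon>0$ (Theorem 13).

Finally, we show that two routing directions are the limit. For hexagonal and octilinear routing, the unit ball is a polygon with more than four vertices. For every rational unit ball of this kind, the problem in polygons with holes and binary coordinates is W[1]-hard in $k$. The same holds for the Euclidean problem, for which an enumerative solver was given in [26] (Theorem 15). In these settings, no run time of the form $f(k)$ times a polynomial is possible unless $\mathrm{FPT}=\mathrm{W}[1]$.

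The approach of [8] is to build a sparse graph that preserves all distances. No sparse subgraph of the Hanan grid preserves all Steiner trees: if we place points along the sides of a square, each of $\Omega(n^2)$ grid points can be the unique branch point for some triple. Instead, we represent all relevant subtrees by a small $(\min,+)$ circuit and label its gates. The circuit contains negative numbers, but reduced costs allow us to use Dijkstra's algorithm.

Section 2 describes the algorithm on circuits. Sections 3 and 4 construct the circuits for one layer and for several layers. Section 5 proves the hardness result.

## 2 The Algorithm

Let $G$ be an undirected graph with positive edge costs $c$, and let $P\subseteq V(G)$ be a set of *ports*. The graph will never be stored. We write $\operatorname{smt}(X)$ for the minimum cost of a tree containing $X$. Given groups $R_1,\dots,R_k\subseteq P$ with $k\ge2$, we look for a cheapest tree meeting every group, and we assume that one exists. Arithmetic operations and comparisons take unit time.

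If all leaves of a tree are ports, cutting it at its ports yields its *components*. The ports of a component $K$ are exactly its leaves. We denote their set by $P(K)$.

Introduce a variable $w_p$ for each port. A *polynomial* is a formal expression
$$f=\min_M\Big(f[M]+\sum_{p\in M}w_p\Big),$$
where $M$ ranges over finite multisets of ports and only finitely many coefficients $f[M]\in\mathbb R\cup\{\infty\}$ are finite. Minima are taken coefficientwise, and $(f+f')[M]=\min_{M_1\uplus M_2=M}(f[M_1]+f'[M_2])$.

A *circuit* is an acyclic network consisting of one input gate $p$ for each variable $w_p$, constant gates, and minimum and sum gates with two predecessors each. We write $g[M]$ for the coefficients of the polynomial computed by gate $g$.

**Definition 1.** A circuit with an output gate $o_p$ for each $p\in P$ is *$k$-valid* if the following hold.

(i) $o_p[M]\ge\operatorname{smt}(M\cup\{p\})$ for all $p$ and $M$.

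(ii) Every $X\subseteq P$ with $|X|\le k$ and $\operatorname{smt}(X)<\infty$ has an optimum Steiner tree in which every component $K$ satisfies $o_p[P(K)\setminus\{p\}]\le c(K)$ for all $p\in P(K)$.

Given a $k$-valid circuit, the algorithm computes a label $l(g,I)$ for each gate $g$ and each $I\subseteq[k]=\{1,\dots,k\}$.

1. Evaluate the circuit with all inputs set to $\infty$. Let $l(g,\emptyset)$ be the value of $g$.
2. Build a digraph $D$ on the gates, omitting arcs of infinite length.
   - A minimum gate receives arcs of length 0 from its predecessors.
   - A sum gate $g_1+g_2$ receives an arc of length $l(g_2,\emptyset)$ from $g_1$ and an arc of length $l(g_1,\emptyset)$ from $g_2$.
   - An input gate $p$ receives a *feedback arc* of length 0 from $o_p$.
3. For each nonempty $I\subseteq[k]$, in order of increasing size:
   - For each sum gate $g=g_1+g_2$, set
   $$l_0(g,I)=\min_{\emptyset\ne J\subsetneq I}\big(l(g_1,J)+l(g_2,I\setminus J)\big).$$
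   Do the same for each input gate $g$, with $g_1=g_2=g$. For all other gates set $l_0(g,I)=\infty$.
   - If $I=\{i\}$, reset $l_0(p,I)=0$ for all $p\in R_i$.
   - Set $l(g,I)=\min_{g'}\big(l_0(g',I)+\operatorname{dist}_D(g',g)\big)$ for all $g$.
4. Return $\min_{p\in P}l(p,[k])$.

As in Johnson's algorithm [20], one potential serves for all shortest path computations.

**Lemma 2.** *In time linear in the size of a $k$-valid circuit, one can find numbers $\pi(g)$ such that each arc $(g',g)$ of $D$ has length at least $\pi(g)-\pi(g')$.*

*Proof.* Let $\Lambda$ be the sum of the absolute arc lengths. Set $\pi=0$ on the input gates. For the other gates, in topological order, let $\pi(g)$ be the minimum of $\Lambda$ and all values $\pi(g')+\operatorname{length}(g',g)$. Only the feedback arcs remain to be checked, so we need $\pi(o_p)\ge0$.

If $\pi(o_p)$ equals $\Lambda$ plus the length of a path, this is clear. Otherwise it is the length of a path without feedback arcs from an input $p'$ to $o_p$. By induction along the path, this length is at least $o_p[\{p'\}]$, which is nonnegative by (i). ∎

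**Theorem 3.** *Given a $k$-valid circuit with $s$ gates, the algorithm returns the optimum cost in $O(3^ks+2^ks\log s)$ time.*

*Proof.* The values $l_0$ take $O(3^ks)$ time. By Lemma 2, each set $I$ then requires one run of Dijkstra's algorithm on a digraph with $O(s)$ arcs.

For correctness, consider functions $2^{[k]}\to\mathbb R\cup\{\infty\}$ with the pointwise minimum and the convolution $I\mapsto\min_{J\subseteq I}(\varphi(J)+\varphi'(I\setminus J))$. They form a commutative semiring, in which a constant is a function that is infinite on nonempty sets. Evaluate the circuit in this semiring on inputs $\varphi(p,\cdot)$ with $\varphi(p,\emptyset)=\infty$. By distributivity,
$$\varphi(g,I)=\min\Big(g[\{p_1,\dots,p_j\}]+\sum_{i=1}^j\varphi(p_i,I_i)\Big),\tag{1}$$
where the minimum is over all multisets of ports and all partitions of $I$ into nonempty sets $I_1,\dots,I_j$.

First, for $I\neq\emptyset$, let $\varphi(p,I)$ be the minimum cost of a tree that contains $p$ and meets $R_i$ for all $i\in I$. We show $\varphi(g,I)\le l(g,I)$ by induction on $|I|$. Equality holds for $I=\emptyset$. For $I\ne\emptyset$, the induction hypothesis gives $\varphi(g,I)\le l_0(g,I)$. Moreover,
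$$\varphi(g,I)\le\varphi(g',I)+\operatorname{length}(g',g)$$
holds for every arc. For feedback arcs this follows from (1) and (i), and for the other arcs from the definition of the operations. Hence $\varphi(g,I)\le l(g,I)$, and the returned value is at least the optimum.

Conversely, the labels satisfy the shortest path equations in $D$. These say that $l(g,\cdot)$ is the value of $g$ on the inputs $l(p,\cdot)$, so (1) holds for $l$ as well. They also give $l(p,I)\le l(o_p,I)$ for $I\ne\emptyset$.

Choose $r_i\in R_i$ such that $\operatorname{smt}(\{r_1,\dots,r_k\})$ is minimum. Take a tree $T$ as in (ii) and root it at $r_1$. For a port $p$ of $T$, let $T_p$ be the subtree rooted at $p$, and let $I_p=\{i:r_i\in T_p\}$. This set is nonempty. We prove $l(p,I_p)\le c(T_p)$ from the leaves upwards.

Let $K$ be a component hanging from $p$, with further leaves $p_1,\dots,p_j$. By (1), (ii) and induction,
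$$l(p,I_{p_1}\cup\dots\cup I_{p_j})\le c(K)+\sum_i c(T_{p_i}).$$
At the input gate $p$, these labels are merged with each other and with the zero labels of all $i$ with $r_i=p$. This proves the claim, and thus $l(r_1,[k])\le c(T)$. ∎

## 3 Obstacles in the Plane

A *subdivision* is a partition of a closed rectangle into *cells*: points, called *corners*, open axis-parallel segments, and open axis-parallel rectangles. The boundary of each cell must be a union of cells. With $n$ corners there are $O(n)$ cells.

By a vertical decomposition, computed in $O(n\log n)$ time, we may assume that $F$ is a closed union of cells and that all terminals are corners. Let $G$ be the part of the Hanan grid that lies in $F$, and let $P$ be the set of corners in $F$. Some shortest rectilinear tree in $F$ for a given set of corners is a subgraph of $G$ [13, 25].

**Lemma 4.** *Let $Q$ be a product of two intervals that lies in the subdivided rectangle and contains no corner. Then every horizontal section of $Q$ lies in a single cell, or every vertical section does.*

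*Proof.* A segment cell that meets $Q$ has no endpoint in $Q$, so it crosses $Q$ completely. Since cells are disjoint, all such segments are parallel, say horizontal. A horizontal section then lies in one of them or is covered by disjoint open rectangles. In the latter case it lies in a single rectangle, because it is connected. ∎

We will use the following consequence.

**(F)** Let $e$ be an edge of $G$ perpendicular to a straight path $\sigma$ of $G$ at one of its ends. If $\sigma$ contains no port, except possibly its other end, then the rectangle spanned by $\sigma$ and $e$ lies in $F$.

Indeed, remove the two sides opposite to $\sigma$ and $e$, and apply Lemma 4. Every section meets $\sigma$ or $e$, and $F$ is closed.

**Definition 5.** A *comb* is given by ports $p_0,p_1,\dots,p_j$ with $j\ge1$ and $x(p_0)\le\dots\le x(p_j)$, and optionally a port $p'$. The *upper* ports $p_j,p_{j-2},\dots$ lie on or above the line $y=y(p_0)$. The remaining ports among $p_1,\dots,p_j$ are *lower* and lie on or below it. If $i\ge1$ and $x(p_i)=x(p_{i+1})$, then $p_i$ is upper. The comb consists of the following segments, which must lie in $F$ and may have length zero:

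- the horizontal segment from $p_0$ to $(x(p_j),y(p_0))$;
- a vertical *tooth* from each of $p_1,\dots,p_j$ to this segment;
- if $p'$ is present, a horizontal segment from $p'$ leftwards to the tooth of $p_j$.

Let $p^*=p'$ if $p'$ is present, and $p^*=p_j$ otherwise. The total length of the segments is
$$x(p^*)-x(p_0)+\sum_{p_i\text{ upper}}y(p_i)-\sum_{p_i\text{ lower}}y(p_i)-(j\bmod2)\,y(p_0).\tag{2}$$

The next lemma is a form of Hwang's theorem [19], which was extended to obstacles in [18]. We prove the version that we need, using the classical flips and slides [7, 23].

**Lemma 6.** *Every $X\subseteq P$ with $\operatorname{smt}(X)<\infty$ has an optimum Steiner tree in which each component is a comb on its leaves, up to the eight symmetries of the square.*

*Proof.* Call an optimum tree *split* if it has as many components as possible. Call a split tree *extremal* if, among split trees, it maximizes $\Psi=\sum_{e\text{ vertical}}c(e)x(e)$.

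Let $K$ be a component of a split tree. Replace it by a connected subgraph $K'\supseteq P(K)$ with $c(K')\le c(K)$. By optimality the result is a tree with all leaves in $X$, we have $c(K')=c(K)$, and $K'$ meets the remainder only in $P(K)$. The number of components cannot grow. Thus $K'$ is again a component of a split tree, with the same leaves. In particular, such an exchange never creates an overlap, a cycle, a new leaf or an inner port.

*Flips.* A *bend* is a vertex of degree two whose edges are perpendicular. By (F), its edges can be replaced by the other two sides of their grid rectangle. If the horizontal edge points to the right, this increases $\Psi$. Hence:

**(B)** In a component of an extremal tree, the horizontal edge of every bend points to the left.

*Slides.* A *cup* is a straight path $uv$ in $K$ whose inner vertices have degree two, such that $u$ and $v$ both have a perpendicular edge on the same side. Its *arms* are the maximal straight paths in $K$ that start with these edges. By (F), we can slide $uv$ along the arms, one grid line at a time, to the end of the shorter arm. The exchange property gives:

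**(C)** The ends $u,v$ of a cup have degree at least three. A shortest arm ends in a bend that turns away from the other arm. Except at its start, this arm has no edge pointing towards the other arm.

We claim that components of extremal trees have no cups. A vertical cup with arms to the right could be slid to increase $\Psi$. For a vertical cup with arms to the left, (C) contradicts (B).

Now let $uv$ be a horizontal cup with $u$ on the left and, by symmetry, with arms pointing up. By (B) and (C), the arm at $u$ is the shorter one and ends in a bend $a$ that turns left. No other edge points left from this arm, not even at $u$, since there is no vertical cup. So $u$ has an edge pointing down. The same holds for $v$. Otherwise sliding $uv$, which preserves $\Psi$, would turn $v$ into a bend violating (B).

Thus $uv$ is also a cup with arms pointing down. By the same argument, its left arm ends in a bend $a'$ that turns left, and has no horizontal edge between $u$ and $a'$. Sliding $uv$ up to $a$ now yields an extremal tree with the vertical cup $a'a$. This contradiction proves the claim.

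Let $K$ be a component of an extremal tree. At a branch point, take an edge for which both perpendicular edges are present. It continues straight to a leaf without branching, since anything else creates a cup. Call this path a *leg*. If $K$ has a vertex of degree four, it is therefore a cross, which is a comb with $j=3$ and a last tooth of length zero. Otherwise, deleting the legs leaves a path, the *spine*. Along each straight part of the spine, the perpendicular edges alternate sides.

The spine has at most one bend. Indeed, by (B), a straight part between two bends would be vertical and have one more edge on its left than on its right. By (F) we could move it one column to the left and reduce the cost.

Suppose that there is a bend and that both straight parts carry at least two legs. Place the bend at the origin, with its edges pointing left and up. The nearest legs point down at $(-x_1,0)$, up at $(-x_2,0)$, right at $(0,y_1)$ and left at $(0,y_2)$, where $0<x_1<x_2$ and $0<y_1<y_2$. By repeated flips, move the bend to $(-x_1,y_1)$. Then $[-x_2,-x_1]\times\{0\}$ is a cup. Its left arm ends in a leaf, so by (C) that arm is the longer one. Slide this cup to height $y_1$. Now $\{0\}\times[y_1,y_2]$ is a cup, one of whose arms ends in a leaf and the other in the branch point $(-x_2,y_1)$. This contradicts (C).

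After applying a symmetry, the spine therefore runs to the right and then possibly up. The vertical part has at most one leg, which points right. The last leg of the horizontal part, if any, points down. If there is no vertical part, we regard the last leaf as an upper tooth of length zero. In all cases $K$ is a comb. ∎

There may be exponentially many combs. However, (2) has a separate term for each port, and this allows a compact representation.

**Lemma 7.** *In $O(n\log n)$ time one can construct a circuit of size $O(n\log n)$ that is $k$-valid for all $k$.*

*Proof.* We first build a circuit for
$$\Gamma=\min_{\text{combs }C}\Big(\operatorname{length}(C)+\sum_{p\text{ port of }C}w_p\Big),$$
where the ports of $C$ are those listed in Definition 5. The minimum includes all eight symmetric versions, and we describe one of them. By standard plane sweeps, we find for each port the maximal segments in $F$ that leave it in the four directions.

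Create an upper and a lower *slot* for each port. Sort the slots by $x$-coordinate, with upper slots first in case of ties. Sweep a horizontal line from top to bottom. The upper slot of $p$ is *active* while the line meets the maximal segment going down from $p$. The lower slot is active while the line meets the one going up.

Each slot holds a $4\times4$ matrix of polynomials. Inactive slots hold the $(\min,+)$ identity matrix. When a slot of $p$ is activated, we change the following entries:
$$\begin{aligned}
\text{lower slot:}\quad&A_{12}=w_p-y(p);\\
\text{upper slot:}\quad&A_{21}=A_{24}=w_p+y(p),\qquad A_{23}=w_p+y(p)+x(p).
\end{aligned}$$
State 1 waits for a lower tooth, and state 2 for an upper tooth. States 3 and 4 are reached after the last tooth, with and without the term $x(p^*)$.

For a polynomial $\theta$, let $U_\theta$ replace $A_{i3}$ by $\min(A_{i3},A_{i4}+\theta)$ for $i=1,2$. This changes only the matrices of active upper slots. At each height we perform four steps.

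1. Activate the slots that begin at this height.
2. For each port $p'$ at this height, apply $U_{w_{p'}+x(p')}$ to all slots in the $x$-range of its maximal leftward segment.
3. For each port $p_0$ at this height, form the ordered $(\min,+)$ product $A$ of the slots in the $x$-range of its maximal rightward segment. Record
$$w_{p_0}-x(p_0)+\min\big(A_{13},\,A_{23}-y(p_0)\big).$$
4. Deactivate the slots that end at this height.

In step 3, an active upper slot $p$ has been updated by exactly those $p'$ with $y(p_0)\le y(p')\le y(p)$ whose leftward segment reaches its tooth. The entries $A_{13}$ and $A_{23}$ range over the alternating sequences of active slots that end with an upper slot and have even and odd length, respectively. By (2), the recorded polynomial is the contribution of all combs starting at $p_0$.

Rows 3 and 4 of all our matrices are those of the identity. Hence
$$U_\theta(AA')=U_\theta(A)\,U_\theta(A'),\qquad U_\theta U_{\theta'}=U_{\min(\theta,\theta')}.$$
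We can thus use a balanced binary tree on the slots with lazy updates. Each node stores the product of its range and one polynomial $\theta$ still to be applied to its children. Each of the $O(n)$ operations visits $O(\log n)$ nodes, and we create $O(1)$ gates per visit. This gives a circuit for $\Gamma$ of size $O(n\log n)$.

Define $\partial_pf$ by $(\partial_pf)[M]=f[M\uplus\{p\}]$. This operation commutes with minima and satisfies
$$\partial_p(f+f')=\min(\partial_pf+f',\,f+\partial_pf').$$
So all $\partial_p\Gamma$ can be computed by the backward pass of Baur and Strassen [4]. Start with $\bar g=0$ at the gate computing $\Gamma$ and $\bar g=\infty$ elsewhere. Process the gates $g$ in reverse topological order. If $g$ has predecessors $g_1,g_2$, replace $\bar g_1$ by $\min(\bar g_1,\bar g)$ for a minimum gate and by $\min(\bar g_1,\bar g+g_2)$ for a sum gate, and treat $g_2$ symmetrically. This adds $O(1)$ gates per gate and ends with $\bar p=\partial_p\Gamma$.

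Take $o_p=\partial_p\Gamma$. Condition (i) holds because combs are connected, and (ii) follows from Lemma 6. ∎

**Theorem 8.** *Consider a rectilinear polygon with holes and $k$ terminals, or $k$ finite groups of points, with $n$ corners and points in total. An optimum rectilinear Steiner tree can be computed in $O(3^kn\log n+2^kn\log^2n)$ time.*

*Proof.* Theorem 3 and Lemma 7 give the optimum cost. Backtracking visits $2k-1$ sets $I$, each along one path of $D$. Cutting these paths at the feedback arcs yields the combs that were used, since each variable enters $\Gamma$ through a gate that identifies the symmetry and its role in the comb. The union of these combs is connected, meets every group and has at most the optimum cost. It is therefore an optimum tree. ∎

## 4 Layers and Regional Costs

Now consider $h$ layers over a common subdivision with $n$ corners. Each cell has a horizontal and a vertical *wire cost* per unit length for each layer, and a *via cost* for each pair of adjacent layers. All costs lie in $(0,\infty]$. The costs of a cell in the boundary of another cell are at most those of the latter. Let $q$ be the number of distinct wire costs. Via costs are unrestricted.

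The graph $G$ consists of $h$ copies of the Hanan grid, joined by vias. The cost of an edge is determined by the cell containing the projection of its interior. Edges of infinite cost are omitted. The ports are the vertices above corners. This is essentially the model of Ahrens et al. [3], except that their regions form a complete grid.

Combs no longer suffice, so we need a different structure. Delete the vias from the edge sequence of a path. The maximal blocks of horizontal edges and of vertical edges in the remaining sequence are the *runs* of the path.

**Lemma 9.** *Any two connected vertices are joined by a shortest path in which every subpath without inner ports has at most three runs.*

*Proof.* Each run lies in one row or column. Choose a shortest path with the fewest runs and, subject to this, the smallest sum of their row and column indices.

Consider a horizontal run that is neither first nor last. Suppose that its projection meets only open rectangles and vertical segments. Together with its adjoining vias, it can be moved to either neighboring row without becoming more expensive. Each of the two adjacent vertical runs gains or loses one edge. If the neighboring rows are at distances $\Delta^+$ and $\Delta^-$, the total cost changes by at most $\gamma\Delta^+$ when moving up and $-\gamma\Delta^-$ when moving down, with the same number $\gamma$. Optimality gives $\gamma\ge0$, so moving down contradicts our choice.

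The run therefore contains a port, or its projection lies in a horizontal segment cell. The analogous statement holds for vertical runs. If a subpath without inner ports had at least four runs, its second and third run would project into a horizontal and a vertical segment cell with a common point. This is impossible. ∎

Let $d_y$ be the distance in the subgraph formed by row $y$ on all layers. For a polynomial-valued function $f$ on the vertices, define
$$(Hf)(x,y,z)=\min_{x',z'}\big(f(x',y,z')+d_y((x',z'),(x,z))\big).$$
Define $V$ in the same way for columns. Let $f_0(p)=w_p$ on ports and $f_0=\infty$ elsewhere, and set
$$f_1=HVHVf_0,\qquad f_j=HVHV\min_{0<i<j}(f_i+f_{j-i})\ \ (j\ge2),\qquad o_p=\min_{1\le j<k}f_j(p).\tag{3}$$

These outputs are $k$-valid. Condition (i) follows by induction. For (ii), divide an optimum tree into paths at its terminals and branch points, and replace each path by one as in Lemma 9. Since costs are positive, the result is an optimum tree with the same branching structure. Each component has at most $k$ leaves. Its paths between leaves and branch points have at most three runs, so each is covered by one application of $HVHV$.

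It remains to evaluate (3) without tabulating the functions. Fix an integer $t$ and let $\beta=\lceil n^{1/t}\rceil$. In the rest of this section, hidden constants may depend on $k,h,q$ and $t$. By adding $O(n)$ cells of infinite cost, we may assume that there are exactly $\beta^t$ rows and columns. We number them from 0 and write their indices with $t$ digits in base $\beta$. The *$a$-prefix* of an index consists of its first $a$ digits.

**Definition 10.** A *block function* of shape $(a,b)$ is a function of $(x,y)$ that depends only on the $a$-prefix of $x$ and the $b$-prefix of $y$. It is stored as a list of $O(\beta^2n)$ prefix pairs with one gate each, and is infinite on all other pairs. A *term* is a sum of $O(1)$ block functions. A function is *$m$-simple* if it is a minimum of $O(m)$ terms.

The sum of an $m$-simple and an $m'$-simple function is $mm'$-simple. The next lemma is an instance of variable elimination with nested scopes [6]. Prefix encodings of intervals are used in a related way in [2].

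**Lemma 11.** *Let $f$ be a term and $0\le a\le t$. The minimum of $f(x',y)$ over all $x'$ with the same $a$-prefix as $x$ is a term. It can be computed with $O(\beta^2n)$ gates.*

*Proof.* We eliminate the digits $i=t,\dots,a+1$ of $x'$ in turn. Consider the summands whose shape has first entry $i$, if any. Choose one of shape $(i,b)$ with $b$ maximum. Their sum has shape $(i,b)$ and is infinite outside the list of the chosen summand. Minimizing this sum over digit $i$ gives a block function of shape $(i-1,b)$ whose list is no longer. The other summands do not depend on this digit. ∎

For $0\le a<t$ and a digit $e$, let $\mu_{a,e}(x)$ be the index formed by the $a$-prefix of $x$, then $e$, then zeros.

**Lemma 12.** *For all $a,e$ and all layers $z,z'$, the function*
$$\psi_{a,e,z,z'}(x,y)=d_y\big((x,z),(\mu_{a,e}(x),z')\big)$$
*is 1-simple. Its representation can be computed in $O(\beta^2n\log n)$ time.*

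*Proof.* Let $\lambda_i(x)$ and $\rho_i(x)$ be the smallest and largest index with the same $i$-prefix as $x$. The columns
$$\lambda_0\le\dots\le\lambda_t=x=\rho_t\le\dots\le\rho_0,$$
together with $\mu_{a,e}$, divide the row into strips. Note that $\mu_{a,e}$ lies in $[\lambda_a,\lambda_{a+1}]$ or in $[\rho_{a+1},\rho_a]$.

Call a pair $u,v$ of these maps *admissible* if, for some $i<t$, both belong to $\{\lambda_i,\lambda_{i+1},\rho_{i+1},\rho_i\}$, where $\mu_{a,e}$ is also allowed if $i=a$. Then $u$ and $v$ are nondecreasing, depend only on the $(i+1)$-prefix of $x$, and preserve its $i$-prefix.

Form an auxiliary graph whose $O(1)$ vertices are the pairs of a map and a layer. For each admissible pair $u,v$, join any two of its $2h$ vertices by an edge whose length is their distance in row $y$ within the strip between $u(x)$ and $v(x)$. A path in the row can be cut at the listed columns, so $\psi$ is a distance in this graph. It is thus a minimum of $O(1)$ sums of $O(1)$ edge lengths. It suffices to show that each edge length $\delta(x,y)$ is 1-simple.

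Call $(x,y)$ *plain* if $(u(x),y)$ and $(v(x),y)$ lie in the same cell $\tau$. If the edge joins layers $z_1$ and $z_2$, we then have
$$\delta(x,y)=\min_{\zeta}\big(\operatorname{via}_\tau(z_1,\zeta)+\operatorname{via}_\tau(\zeta,z_2)+\omega_\tau(\zeta)\,\Delta(x)\big).$$
Here $\operatorname{via}_\tau$ is the total via cost between two layers, $\omega_\tau(\zeta)$ is the horizontal wire cost, $\Delta(x)$ is the horizontal distance of the two ends, and $\infty\cdot0=0$.

Fix $\zeta$ and one of the $q$ wire costs $\omega$. Then $\omega\Delta(x)$ is a block function of shape $(t,0)$. By monotonicity, the plain pairs of a cell form a product of two intervals, which splits into $O(\beta^2)$ prefix pairs. Group these by shape, for all cells with $\omega_\tau(\zeta)=\omega$. This expresses the via part as a minimum of $O(1)$ block functions. So $\delta$, restricted to plain pairs and set to $\infty$ elsewhere, is 1-simple.

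For the other pairs, fix the $(i+1)$-prefix of $x$, and hence the closed vertical strip between $u(x)$ and $v(x)$. If this strip contains $r$ corners, their rows and the gaps between them form at most $2r+1$ intervals of rows. By Lemma 4, in each interval either all rows are plain, or none is and $\delta$ is constant. Each corner lies in at most $\beta$ strips. So there are $O(\beta n)$ intervals in total, each of which splits into $O(\beta)$ prefixes. The restriction to non-plain pairs is therefore also 1-simple.

It remains to compute these $O(\beta n)$ values. Sweep over the rows and keep the cells meeting the current row in a balanced search tree. Each node stores the distances between the $2h$ end vertices of its part of the row. The data of two adjacent parts can be combined in constant time. Columns strictly between the two ends of a cell, or of a queried part of it, can be ignored, since their vias can be moved to the ends at no extra cost. Each cell is inserted and deleted once. Each update, plainness test and distance query takes $O(\log n)$ time. ∎

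**Theorem 13.** *Fix $k,h,q$ and $\varepsilon>0$. Consider $h$ layers over a common subdivision with $n$ corners and at most $q$ distinct wire costs. The minimum cost of a Steiner tree in $G$ for $k$ ports, or $k$ groups of ports, can be computed in $O(n^{1+\varepsilon})$ time.*

*Proof.* For any columns $x,x'$, there are $a<t$ and $e$ such that $x$ and $x'$ have the same $a$-prefix and $\mu_{a,e}(x)$ lies weakly between them. Every path between the two columns visits this one. With the triangle inequality, we obtain
$$(Hf)(x,y,z)=\min_{a,e,z',\zeta}\Big(\psi_{a,e,z,\zeta}(x,y)+\min_{x'}\big(f(x',y,z')+\psi_{a,e,z',\zeta}(x',y)\big)\Big),$$
where $x'$ ranges over the columns with the same $a$-prefix as $x$. This identity holds coefficientwise.

By Lemmas 11 and 12, if $f$ is $m$-simple on each layer, then $Hf$ is $\beta m$-simple on each layer. The same holds for $Vf$. By induction, $f_j$ is $\beta^{8j-4}$-simple for $j\ge1$. Evaluating all terms at the ports gives a circuit for (3) of size $O(\beta^{8k}n)$, which can be constructed in $O(\beta^{8k}n\log n)$ time. Choose $t>8k/\varepsilon$ and apply Theorem 3. ∎

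## 5 Other Norms

If the unit ball of a norm is a polygon, we call the directions of its vertices *legal*. If it is a parallelogram and all obstacle edges are legal, a linear map reduces the problem to Theorem 8. We now treat all other rational polygons, and the Euclidean norm.

Encoding a sum of numbers in the alignment of a Steiner tree goes back to the NP-hardness proof of Rubinstein, Thomas and Wormald [24]; see [7] for fixed orientations. Our lower bound on the length is a version of Maxwell's formula [15]. Obstacles allow a single terminal to choose among many numbers.

**Lemma 14.** *Let the norm be Euclidean, or let its unit ball be a rational polygon that is not a parallelogram. Then there are pairwise non-parallel vectors $d_1,d_2,d_3$ and linear forms $u_1,u_2,u_3$ such that $\sum d_j=0$, $\sum u_j=0$, and $u_j(v)\le\|v\|$, with equality exactly for the nonnegative multiples $v$ of $d_j$. In the polygonal case they can be chosen rational, with legal $d_j$.*

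*Proof.* In the Euclidean case, take unit vectors at angles of $120^\circ$ and $u_j=\langle d_j,\cdot\rangle$.

Otherwise, let $E=[f,f']$ be a side of the dual unit ball $B^*$. We have $\|f-f'\|_*<2$, since otherwise $[f,-f']$ would be a side too and $B^*$ would be a parallelogram. Take $u_1\in E$ close to the midpoint. By continuity there are unit forms $u_2,u_3$ with $u_1+u_2+u_3=0$. Neither lies in $\pm E$, because $\|u_1+u\|_*$ equals 2 for $u\in E$ and is less than 1 for $u\in-E$.

A line parallel to $E$ meets $\partial B^*\setminus(E\cup-E)$ at most twice. Hence only finitely many $u_1$ allow $u_2$ or $u_3$ to be a vertex. Also, only finitely many $u_1$ are parallel to a side. Choose a rational $u_1$ that avoids these cases.

Each $u_j$ is now interior to a side $E_j$. We have $E_2\ne E_3$ since $\|u_2+u_3\|_*=1$, and $E_2\ne-E_3$ since $u_1$ is not parallel to $E_2$. So the three sides are pairwise non-parallel. In particular $u_2$ is the intersection of two rational lines, and all $u_j$ are rational.

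The form $u_j$ has a unique maximizer $e_j$ on the unit ball, and these vertices are pairwise non-parallel. For each $j$, the two values $u_i(e_j)$ with $i\ne j$ exceed $-1$ and sum to $-1$. They therefore lie in $(-1,0)$. Write $e_3=\alpha_1e_1+\alpha_2e_2$. If the larger coefficient $\alpha_i$ were nonnegative, we would get $u_i(e_3)\ge0$. So both are negative, and we take $d_1=-\alpha_1e_1$, $d_2=-\alpha_2e_2$ and $d_3=e_3$. ∎

**Theorem 15.** *Fix a norm as in Lemma 14. Given a polygon with holes, $k$ terminals and a length bound, all rational and encoded in binary, it is W[1]-hard in $k$ to decide whether the polygon contains a Steiner tree of at most this length. For polygonal norms, this holds even if all polygon edges are legal.*

*Proof.* We reduce from $k$-SUM: given sets $A_1,\dots,A_k$ of integers in $[-W,W]$, decide whether there are $a_i\in A_i$ with $\sum a_i=0$. This problem is W[1]-hard in $k$ [1, 9]. Assume $k\ge3$ and $W\ge1$. Hidden constants depend only on the norm. For a sufficiently large constant $C$, let $L=Ck^2W$ and $\delta=1/(Ck^3L)$.

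Scale the determinant so that $\det(d_1,d_2)=\det(d_2,d_3)=\det(d_3,d_1)=1$. Let $Q$ be the hexagon $\{v:|\det(d_j,v)|\le1\text{ for }j=1,2,3\}$.

*Construction.* Let $S$ be the following subtree of a honeycomb. Its junctions $s_1,\dots,s_{k-2}$ satisfy $s_{i+1}-s_i=Ld_2$ for even $i$ and $s_{i+1}-s_i=-Ld_3$ for odd $i$. The three edges at $s_i$ lead to $s_i+(-1)^iLd_j$ for $j=1,2,3$. For such an edge $e$ at $s=s_i$, put $d_{s,e}=(-1)^id_j$ and $u_{s,e}=(-1)^iu_j$. The leaves $r_1,\dots,r_k$ of $S$ are the terminals.

Let $e_i$ be the edge from a junction $s$ to $r_i$. Write $d^i=d_{s,e_i}$ and $u^i=u_{s,e_i}$. Let $d',d''$ be the other two directions at $s$, with $\det(d^i,d')=1$. The numbers $\alpha'=\|d'\|+u^i(d')$ and $\alpha''=\|d''\|+u^i(d'')$ are positive. For $a\in A_i$, set
$$\lambda_a=W+\frac{a\alpha''}{\alpha'+\alpha''},\qquad\mu_a=W-\frac{a\alpha'}{\alpha'+\alpha''}.$$
Then $\lambda_a-\mu_a=a$, while $\kappa_i=\alpha'\lambda_a+\alpha''\mu_a$ does not depend on $a$.

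The *route* of $a$ starts at $r_i$, moves by $\lambda_ad'$, then by $\mu_ad''$, and then runs in direction $-d^i$ until it reaches $s+kWQ$. For a point $v$ on its third piece, or on the prolongation of that piece,
$$\det(d^i,v-r_i)=a,\qquad\text{and the length up to $v$ is }\kappa_i+u^i(r_i-v).\tag{4}$$

The first pieces of the routes at $r_i$ lie on a common ray. The second pieces are parallel, and so are the third pieces. These two families lie on opposite sides of the line $\{r_i+\lambda d'+\mu d'':\alpha'\lambda+\alpha''\mu=\kappa_i\}$. Hence the routes at $r_i$ form a tree whose disjoint edges have distance $\Omega(1)$.

Thicken the junctions and inner edges of $S$ by $kWQ$ and all routes by $\delta Q$, and let $F$ be the union. This polygon has $O(\sum|A_i|)$ corners, and its edges are parallel to the $d_j$. It lies within distance $O(kW)$ of $S$. Let $B=\operatorname{length}(S)+\sum\kappa_i$.

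For arbitrary points $z_s$ and $c_e$, indexed by the junctions and edges of $S$, we have
$$\sum_{(s,e)}u_{s,e}(c_e-z_s)+\sum_i\big(\kappa_i+u^i(r_i-c_{e_i})\big)=B,\tag{5}$$
$$\sum_{(s,e)}\det(d_{s,e},c_e-z_s)=\sum_i\det(d^i,c_{e_i}-r_i),\tag{6}$$
where $(s,e)$ ranges over incident pairs. Indeed, the directions and forms sum to zero at each junction and are opposite at the two ends of each inner edge. So we may take $z_s=s$, and $c_e\in e$ for inner edges, and then both identities are immediate.

*A solution gives a short tree.* Suppose $\sum a_i=0$. Let $\det(d_{s,e},z_s-s)$ be the sum of the $a_i$ over the leaves beyond $e$, as seen from $s$. The three values at $s$ sum to zero, so they define a point $z_s\in s+kWQ$. For an inner edge $e=ss'$, the vector $z_{s'}-z_s$ is then a positive multiple of $d_{s,e}$. The route of each $a_i$ extends straight to its junction point $z_s$. By (4) and (5), these pieces connect the terminals in $F$ with length $B$.

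*Without a solution, all trees are longer.* Suppose that no choice sums to zero, and let $T\subseteq F$ be a Steiner tree of length at most $B+1$. For an edge $e$ at $s$, consider the local cross-sections of $F$ along the level lines of $u_{s,e}$ through the points of $e$. We omit a length of $O(kW)$ at both ends. Each remaining cross-section separates terminals and so meets $T$.

Since $|u_{s,e}(v)|\le\|v\|$, integrating over the cross-sections bounds the length of $T$ from below. If $T$ met all cross-sections of some edge at least twice, its length would be at least
$$\operatorname{length}(S)+\Omega(L)-O(k^2W)>B+1.$$
So each edge $e$ has a cross-section that meets $T$ in a single point $c_e$.

These cross-sections cut $F$ into parts arranged like the vertices of $S$. Within each part $T$ is connected, because a path leaving through $c_e$ could return only through $c_e$. In the part of $r_i$, the path from $r_i$ to $c_{e_i}$ follows the thickened route of some $a_i\in A_i$. Its length is at least $\kappa_i+u^i(r_i-c_{e_i})-O(\delta)$. In the part of a junction $s$, some point $z_s$ is joined to the three points $c_e$ by internally disjoint paths. By (5),
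$$\operatorname{length}(T)\ge B-O(k\delta)+\sum_{(s,e)}\big(\|c_e-z_s\|-u_{s,e}(c_e-z_s)\big).\tag{7}$$
All summands are nonnegative.

By (4), the right-hand side of (6) is within $O(k\delta)$ of the nonzero integer $\sum a_i$. So some $v=c_e-z_s$ has $|\det(d_{s,e},v)|\ge1/(6k)$. Consider its summand $\|v\|-u_{s,e}(v)$.

- For a polygonal norm, this expression is linear between consecutive legal directions and positive on all of them except $d_{s,e}$. It is therefore $\Omega(|\det(d_{s,e},v)|)$.
- For the Euclidean norm it is $\Omega(\det(d_{s,e},v)^2/\|v\|)$, and $\|v\|=O(L)$.

In both cases, (7) and the choice of $\delta$ give $\operatorname{length}(T)\ge B+\Omega(1/(k^2L))$.

In the polygonal case all coordinates are rational and have polynomial encoding length. In the Euclidean case they are rational with respect to the basis $d_1,d_2$. Rounding this basis to sufficiently many, namely $O(\log(kW))$, bits is a linear map whose distortion is small enough to preserve a gap. ∎

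## 6 Discussion

The circuit of Lemma 7 depends only on $F$ and the ports. It can therefore be reused for all nets whose pins are among the ports. We have not implemented the algorithm. For practical use, a natural next step is to transfer the future costs and pruning rules of [17] from vertices to gates.

The hidden constant in Theorem 13 is very large. We do not know whether the bound on the number of distinct wire costs can be dropped, or whether $n$ can be replaced by the total size of separate subdivisions for the layers. Theorem 15 relies on numbers of many bits and leaves the case of polynomially bounded integer coordinates untreated.
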